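# Counting the Soft Modes Created by Learning in Fully Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical networks trained by local rules develop a few soft modes that dominate their response, even when the same tasks could be performed with every mode soft. We prove that learning selects a low-dimensional solution, and count its modes, for fully connected linear networks trained by Equilibrium Propagation in the limit of weak inputs. The learning rule includes an arbitrarily weak decaying noise and an arbitrarily weak generic power penalty, and training stops at a fixed small error. Starting from any stable network, (a) modes soften one at a time, and only after the existing soft modes have reached a local optimum. (b) For any fixed $\alpha>0$, with high probability, $n$ Gaussian tasks on $N$ nodes are learned with at most $1+(2+\alpha)n/N$ soft modes, provided $n$ is at most a small multiple of $N^2/\log N$. No network performs these tasks accurately with fewer than $n/N$. (c) Linear regression creates exactly as many soft modes as the rank of the target map.

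## I. Introduction

Systems shaped by learning or evolution often move in remarkably few ways. Models of evolved proteins carry out their function along a small number of soft vibrational modes [1]. Materials and circuits can be trained by rules in which each element sees only its own surroundings [2,3], and networks trained this way also become soft along a few directions.

Stern, Liu and Balasubramanian [4] studied this effect in linear networks with weak inputs. Using perturbation theory and simulations, they found that learning lowers the bottom eigenvalues of the physical Hessian, aligns the corresponding modes with the task, and reduces the dimension of the response. Some softening is unavoidable, since a weak force must produce a finite displacement. The low dimension is the surprise, because many networks perform the same tasks without it. They also observed that more tasks recruit more modes, and left the counting of these modes open. A sequel [5] related a single soft mode to the cost landscape and again deferred the case of several. Recent rigorous work on physical learning concerns convergence and conservation laws [6], and their influence on which solution is reached [7]. It does not determine the dimension of the trained response.

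There is a close analogy in machine learning. Li, Luo and Lyu [8] showed, under additional assumptions, that matrix factorization from a small initialization performs *greedy low-rank learning*: it optimizes at fixed rank and raises the rank when it stalls. A related picture was proposed for deep linear networks [9]. Versions are proved under restricted isometry [10] and for diagonal networks [11], and very small perturbations are known to permit escape from saddles while preserving low rank [12]. We borrow the greedy picture from this literature. Its proofs do not transfer, because a physical network learns through the *inverse* of its parameter matrix. New modes appear through finite-time singularities, and the stiff modes keep changing by finite amounts in between.

The count also needs a new argument. General results on $n$ linear constraints give ranks of order $\sqrt n$, both for the existence of solutions [13] and for the absence of spurious local minima [14]. Sharper landscape results such as [15] assume a distinguished low-rank solution. Random tasks have none built in.

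In this paper we answer both questions for the fully connected model of Ref. [4], with weak noise and a weak power penalty, as the input strength tends to zero. We show that the local rule is greedy. For the random tasks of that model, up to order $N^2/\log N$ in number, it comes within a factor of about two of the fewest soft modes that any network could use. Up to $N/2$ such tasks are stored in a single mode.

Section II defines the model. Section III describes the learning dynamics, and Section IV counts the soft modes. The longer proofs are in the appendices.

## II. Learning with weak inputs

### A. The learning rule

The network has $N$ physical degrees of freedom $x$ and energy $\frac12x^THx$. Every entry of the Hessian $H\succ0$ is a learning degree of freedom. We write $G=H^{-1}$, and $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues of $H$. The space $\mathrm{Sym}$ of symmetric matrices carries the Frobenius inner product and norm $|\cdot|$.

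Task $r=1,\dots,n$ applies a force $\epsilon F_r$ and asks that the displacement have projection $B_r$ on a vector $A_r$. The weak input limit is $\epsilon\to0$ with everything else fixed. In terms of the scaled response matrix $X=\epsilon G$, define the outputs, errors and cost by

$$
R_r(X)=A_r^TXF_r,\qquad c_r=R_r(X)-B_r,\qquad C(X)=\tfrac12\sum_rc_r^2 .
$$

We add a small penalty, and set

$$
f(X)=C(X)+\mu\operatorname{tr}(\Lambda X),\qquad S=\nabla f=\sum_rc_rM_r+\mu\Lambda, \tag{1}
$$

where $M_r=\frac12(A_rF_r^T+F_rA_r^T)$ and $\Lambda\succ0$. The penalty is proportional to the mean power drawn by random test forces with covariance $\Lambda$, and is similar to the power penalty of Ref. [16]. A statement holds *for a weak generic penalty* if it holds for almost every $\Lambda\succ0$ and all sufficiently small $\mu>0$. How small may depend on the tasks, on $\Lambda$ and on the error tolerance.

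With time measured in suitable units, the learning rule is

$$
\dot H=V+b(t),\qquad V=GSG=-\epsilon^{-1}\nabla_Hf(\epsilon H^{-1}). \tag{2}
$$

For $\mu=0$ and $b=0$ this is the Equilibrium Propagation rule of Ref. [4] in continuous time, with the full error signal retained. It is local, since $V_{ij}$ is a sum of products of responses at nodes $i$ and $j$.

The noise is $b(t)=\sigma(t)\zeta(t)$. The coordinates of $\zeta$ in an orthonormal basis of $\mathrm{Sym}$ are independent Ornstein–Uhlenbeck processes with covariance $e^{-|t-s|}$. The amplitude $\sigma$ is any positive continuous function with

$$
\int_0^\infty(1+t)^{1/3}\sigma(t)^2\,dt<\infty . \tag{3}
$$

It may be as small as we like. Throughout, $\sigma$ and $H(0)\succ0$ are otherwise arbitrary and do not depend on $\epsilon$.

The penalty keeps responses bounded and removes degeneracies of the cost. The noise breaks ties: without it, a symmetric initial condition can soften two modes at the same instant.

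### B. What counts as a soft mode

Fix a tolerance $0<\delta<f(0)$, and stop training at

$$
\tau_\epsilon=\inf\{t:f(X(t))\le\delta\}.
$$

We say that *learning succeeds with at most $k$ soft modes* if

$$
\lim_{\eta\to0}\,\limsup_{\epsilon\to0}\;\mathbb P\Big(\tau_\epsilon>1/\eta\ \text{ or }\ \min_{t\le\tau_\epsilon}\lambda_{k+1}(t)<\eta\Big)=0 . \tag{4}
$$

The probability is over the noise. A non-integer $k$ is rounded down, and $\lambda_j=\infty$ for $j>N$. Thus training ends in a time of order one, and all but $k$ modes keep a stiffness of order one throughout. The trained network has *at least $k$ soft modes* if $\lambda_k(\tau_\epsilon)=O(\epsilon)$.

These bounds control the observables of Ref. [4]. Since $\delta<f(0)$, the trained $X$ is bounded away from zero, so there is always at least one soft mode. If Eq. (4) holds, the trained response to any force $\epsilon F$ lies within $O(\epsilon)$ of the span of the lowest $k$ modes. By Cauchy–Schwarz, the effective dimension of Ref. [4] then satisfies

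$$
D_{\rm eff}=\frac{(\sum_j\lambda_j^{-2})^2}{3\sum_j\lambda_j^{-4}}\le\frac k3+o(1).
$$

Both estimates hold in probability.

## III. Networks soften one mode at a time

### A. Stationary points and traps

Call $X_*\succeq0$ *stationary* if $S_*X_*=0$, where $S_*=\nabla f(X_*)$. If $X_*$ has rank $k$, this says that it is a critical point of $f$ on the manifold of positive semidefinite matrices of rank $k$. We call it *nondegenerate* if this critical point has a nonsingular Hessian and

$$
K:=\operatorname{range}X_*=\ker S_* .
$$

For a weak generic penalty, all stationary points of Eq. (1) are nondegenerate, whatever the tasks (Appendix A).

A *trap* is a stationary point with $\delta\le f(X_*)\le f(0)$ that is a local minimum among matrices of its own rank. It describes a network that cannot improve by slightly adjusting its present soft modes. The matrix $X_*=0$ is a trap of rank zero.

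**Theorem 1.** *Let $f$ be a smooth convex function on $\mathrm{Sym}$ whose sublevel sets in the cone $X\succeq0$ are compact and whose stationary points are nondegenerate. Let $\min_{X\succeq0}f<\delta<f(0)$, and let $k_{\rm trap}$ be the largest rank of a trap. Then learning by Eq. (2) succeeds with at most $k_{\rm trap}+1$ soft modes.*

### B. The weak input dynamics

The proof rests on three propositions, all under the hypotheses of Theorem 1. They are proved in Appendices B–D. The first says that the cost descends a finite staircase.

**Proposition 1.** *Every sequence $\epsilon\to0$ has a subsequence whose trajectories can be realized on one probability space so that, almost surely:*

*(i) The times $\tau_\epsilon$ converge to some $\tau\in(0,\infty]$. The eigenvalues converge locally uniformly on $[0,\infty)$ to continuous functions $\bar\lambda_j$.*

*(ii) Finitely many times divide $(0,\tau)$ into open intervals, called plateaus. On each plateau, locally uniformly,*

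$$
X(t)\to X_*,\qquad H(t)\to0\oplus h(t)\ \text{ on }K\oplus K^\perp .
$$

*Here $X_*$ is a constant stationary point with $\delta\le f(X_*)\le f(0)$, and $h(t)\succ0$ solves*

$$
\dot h=h^{-1}S_\perp h^{-1}+b_\perp(t), \tag{5}
$$

*where $S_\perp$ and $b_\perp$ are the compressions of $S_*$ and $b$ to $K^\perp$.*

During a plateau the soft modes are frozen, while the remaining error keeps driving the stiff ones. The soft subspace can rotate at a rate of order $1/\epsilon$. To linger at a saddle, the network would therefore have to be tuned to exponential precision, which the noise prevents.

**Proposition 2.** *Almost surely, the stationary point of every plateau is a trap.*

The matrix $S_\perp$ is invertible. It also has a negative eigenvalue, for otherwise convexity would give $f(X)\ge f(X_*)+\langle S_*,X\rangle\ge\delta$ for all $X\succeq0$. This negative eigenvalue prevents a plateau from lasting forever.

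**Proposition 3.** *Almost surely, every plateau has finite length, and at most one eigenvalue of $h$ tends to zero at its right endpoint.*

*Proof of Theorem 1.* Suppose Eq. (4) fails for $k=k_{\rm trap}+1$. Then its probability stays bounded away from zero along some sequence $(\epsilon,\eta)\to(0,0)$. Pass to the subsequence of Proposition 1.

By Proposition 3, $\tau<\infty$. On a plateau of rank $j$, the same proposition gives $\bar\lambda_{j+2}>0$, including at the right endpoint. Proposition 2 gives $j\le k_{\rm trap}$. Since $H(0)\succ0$, the continuous function $\bar\lambda_{k_{\rm trap}+2}$ is positive on all of $[0,\tau]$. By Proposition 1(i), the probability in Eq. (4) tends to zero along the subsequence, a contradiction. ∎

The proof also shows that the rank rises by at most one from each plateau to the next. Modes are allowed to stiffen again, and we never need to follow the fast transitions between plateaus.

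## IV. Counting modes for multiple tasks

### A. Random tasks

Let the entries of $A_r$ and $F_r$ be independent standard Gaussians. Let $B=(B_r)$ be independent of them, with a density on $\mathbb R^n$. This includes the task ensemble used for fully connected networks in Ref. [4].

**Theorem 2.** *For every $\alpha>0$ there is $a_\alpha>0$ such that, for $1\le n\le a_\alpha N^2/\log N$, the tasks have the following properties with probability tending to one as $N\to\infty$.*

*(a) For every $0<\delta<C(0)$ and a weak generic penalty, learning succeeds with at most*

$$
1+(2+\alpha)\frac nN
$$

*soft modes. If $n\le N/2$, it succeeds with exactly one.*

*(b) If $\delta$ is small enough, depending on the tasks, every network with $C\le\delta$ has at least $\lceil n/N\rceil$ soft modes, however it was obtained.*

*(c) There is an $X\succ0$ with $C(X)=0$. Thus the tasks also have exact solutions with all $N$ modes soft.*

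Part (c) shows that the low dimension is a choice made by the dynamics. Once $\mu$ is small, the stopping condition $f\le\delta$ also admits these full-rank solutions.

The idea behind part (a) is that each soft mode can be tilted along about $N/2$ directions in which $S$ is negative, while only $n$ constraints oppose the tilts. We need this for every possible error vector, since the errors are selected by training. Put

$$
m=\lfloor N/2\rfloor,\qquad \kappa=\lceil N/(2+\alpha)\rceil,\qquad S_c=\sum_rc_rM_r,
$$

and let $c^*$ be the $m$th largest of the numbers $|c_r|$.

**Lemma 1.** *There is $a_\alpha>0$ such that, for $N/2<n\le a_\alpha N^2/\log N$, the following holds with probability tending to one. For some $\gamma>0$ and all $c\in\mathbb R^n$, the matrix $S_c$ has at least $\kappa$ eigenvalues that are at most $-\gamma c^*$.*

This gives no useful bound when the error is concentrated on a few tasks. Such states, however, are not traps.

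**Lemma 2.** *Almost surely over the tasks, for all $\delta>0$, $\Lambda\succ0$ and $L_0>0$, and all sufficiently small $\mu>0$, every trap of positive rank has $|c_r|>L_0\mu$ for more than $N/2$ tasks.*

The lemmas are proved in Appendices E and F.

*Proof of Theorem 2.* We begin with (c). No $S_c$ with $c\ne0$ is positive semidefinite. If $c$ has more than $N/2$ nonzero entries, this follows from Lemma 1. Otherwise the vectors $A_r,F_r$ with $c_r\neq0$ are linearly independent. We can then prescribe their inner products with a vector $z$ so that $z^TS_cz<0$.

The convex cone $\{(R_r(X))_r:X\succ0\}$ therefore lies in no half-space through the origin. Hence it is all of $\mathbb R^n$, which proves (c). In particular, $\min_{X\succeq0}f<\delta$ for small $\mu$, and Theorem 1 applies.

For (a), if $n\le N/2$, Lemma 2 gives $k_{\rm trap}=0$. Otherwise let $UU^T$ be a trap of rank $k\ge1$, with $U\in\mathbb R^{N\times k}$. Expanding $f((U+sZ)(U+sZ)^T)$ to second order in $s$ gives

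$$
\operatorname{tr}(Z^TSZ)+\tfrac12\sum_rR_r(UZ^T+ZU^T)^2\ge0\quad\text{for all }Z\in\mathbb R^{N\times k}. \tag{6}
$$

Take $L_0=|\Lambda|/\gamma$. By the two lemmas, $S=S_c+\mu\Lambda$ is negative definite on a subspace of dimension $\kappa$. The matrices $Z$ with all columns in this subspace form a space of dimension $k\kappa$. If $k\kappa>n$, a nonzero such $Z$ makes all $n$ squares vanish, contradicting Eq. (6). Thus $k_{\rm trap}\le n/\kappa$, and (a) follows. Comparing an index with a number of constraints in this way is a standard device in geometric control theory [17].

For (b), let $k=\lceil n/N\rceil-1$. The output vectors of matrices $X\succeq0$ of rank at most $k$ form a semialgebraic set of dimension at most $kN<n$. Its closure has measure zero, so almost surely $B$ lies at a distance $d>0$ from it. If $C(X)\le d^2/8$, removing all but the top $k$ eigenvalues of $X$ must change the output vector by at least $d/2$. The next eigenvalue of $X$, which is $\epsilon/\lambda_{k+1}$, is therefore bounded below. ∎

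### B. Allostery and regression

Theorem 1 also applies to structured tasks, such as the source–target pairs of allostery. For regression we take disjoint sets of input and output nodes, and a nonzero linear map $T$ from input forces to output displacements. The training forces span the input space, and there is one task for each training force and each output node.

**Theorem 3.** *For a weak generic penalty:*

*(a) Any $n$ tasks with $\inf_{X\succeq0}C<\delta<C(0)$ are learned with at most $1+\sqrt{2n}$ soft modes.*

*(b) For sufficiently small $\delta>0$, regression is learned with exactly $\operatorname{rank}T$ soft modes, regardless of the network size and the number of examples.*

*Proof of (a).* At a nondegenerate stationary point, $f''$ is positive definite on the symmetric matrices supported in $K$ (Appendix A). Since $f''$ has rank at most $n$, a trap of rank $k$ satisfies $k(k+1)/2\le n$. Apply Theorem 1. ∎

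This is the familiar Barvinok–Pataki count [13,14], now attained by the learning dynamics to within one mode. Part (b) is proved in Appendix F. It agrees with the two softened modes seen in Ref. [4] for an invertible $2\times2$ target map.

## V. Discussion

The learning rule has no direct access to the rank of the response, yet it nearly minimizes it. The cause is a separation of time scales. Adjusting a mode that is already soft is much faster than softening a stiff one, so the network exhausts its existing modes before it creates another. For $N\ll n\ll N^2/\log N$ random tasks, it stores between about $N/2$ and $N$ tasks per soft mode. Under our assumptions, an observer could thus estimate the number of learned tasks from the spectrum alone, to within a factor of about two.

Our count differs from the numerical one in Ref. [4], which included every inverse eigenvalue raised by ten percent at finite input strength. We count eigenvalues that vanish with the input strength. Equation (5) shows that the others can still shift by finite amounts.

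The results have definite limits. We send $\epsilon\to0$ at fixed $N$, $\delta$, $\mu$ and $\sigma$, and we do not estimate how weak the inputs must be. The gap above the soft modes may depend on all of these parameters. Strictly zero noise or penalty is not covered for the tasks of Section IV. Nor are sparse flow and spring networks, where the geometry restricts the available modes. Extending the count to those networks, and closing the factor of two in Theorem 2, remain open.

## Appendix A: Stationary points

In the appendices, $L$ denotes a positive constant that may change from line to line. It never depends on $\epsilon$.

**Nondegeneracy is generic.** Consider pairs $(X,S)$ of symmetric matrices with $X\succeq0$ and $SX=0$. Fixing the rank of $X$ and the inertia of $S$ divides them into finitely many semialgebraic manifolds, each an orbit of $GL_N$. Those with $\operatorname{rank}X+\operatorname{rank}S=N$ are open subsets of the normal bundle of a fixed-rank manifold, and have dimension $\dim\mathrm{Sym}$. The others have smaller dimension.

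Stationary points of Eq. (1) are the preimages of $\mu\Lambda$ under $(X,S)\mapsto S-\nabla C(X)$. Suppose $\mu\Lambda$ is a regular value on each of these manifolds. Then the smaller ones contain no preimage, so $\ker S_*=\operatorname{range}X_*$.

If the constrained Hessian had a null vector, we could move $X$ along it and take $S$ to be the normal component of $\nabla f(X)$. The tangential component would vanish to first order. This would give a nonzero null vector of the differential of our map, contradicting regularity.

By Sard's theorem the nonregular values form a semialgebraic null set. Almost every ray $\{\mu\Lambda:\mu>0\}$ meets it in a semialgebraic null subset of the line, hence in finitely many points. This proves the claim for a weak generic penalty.

**The soft subspace determines the point.** Now let $f$ be as in Theorem 1. The constrained Hessian at a stationary point is

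$$
f''[\Delta,\Delta']+2\operatorname{tr}(S_*\Delta X_*^+\Delta'),
$$

where $X_*^+$ is the pseudoinverse. For $\Delta$ supported in $K$ the second term vanishes. If also $f''[\Delta,\Delta]=0$, convexity gives $f''[\Delta,\cdot]=0$, and nondegeneracy forces $\Delta=0$.

So $f''$ is positive definite on matrices supported in $K$. Since $S_*$ vanishes on $K$, the point $X_*$ is the unique minimizer of $f$ among these matrices.

**A local error bound.** For $X\succeq0$ near a stationary point $X_*$ of rank $k$,

$$
|X-X_*|\le L\,|S(X)X|. \tag{A1}
$$

To prove this, split $X=X_1+X_2$ spectrally, with $X_1$ carrying the top $k$ eigenvalues. Then $|SX|^2=|SX_1|^2+|SX_2|^2$. The range of $X_2$ is nearly orthogonal to $\ker S_*$, so $|X_2|\le L|SX|$. It follows that $|S(X_1)X_1|\le L|SX|$.

The left side bounds the constrained gradient at $X_1$, up to a constant. By nondegeneracy, that gradient bounds $|X_1-X_*|$. This proves Eq. (A1). In particular, stationary points are isolated, and each sublevel set contains finitely many.

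## Appendix B: Plateaus of the cost

Here we prove Proposition 1.

**Compactness.** Write $f_\epsilon(t)=f(X(t))$. Equation (2) gives

$$
\dot f_\epsilon=-\epsilon\langle V,V+b\rangle\le\tfrac\epsilon2\big(|b|^2-|V|^2\big). \tag{B1}
$$

Hence $X$ and $S$ stay bounded on bounded time intervals, uniformly in $\epsilon\le1$. For almost every $t$, and suitable unit eigenvectors $e_j$,

$$
\frac d{dt}\lambda_j^3=3e_j^TSe_j+3\lambda_j^2\,e_j^Tbe_j . \tag{B2}
$$

In particular,

$$
\lambda_N(t)\le\big(\lambda_N(0)^3+3t\sup_{[0,t]}|S|\big)^{1/3}+\int_0^t|b| . \tag{B3}
$$

The solution therefore exists for all time, and the functions $\lambda_j^3$ are locally Lipschitz, uniformly in $\epsilon$.

Consider the joint law of the noise path, the eigenvalue paths, $\tau_\epsilon\in[0,\infty]$, and the values of $H$ and $f_\epsilon$ at all rational times. These laws are tight. By the theorems of Prokhorov and Skorokhod, we may assume that along a subsequence all of these variables converge almost surely. The noise path now depends on $\epsilon$, but it converges locally uniformly and its law is unchanged.

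We have $\tau>0$, because $X=O(\epsilon)$ on a short initial interval. This proves (i). The rest of the argument concerns a fixed realization.

**The limiting cost is a step function.** By Eq. (B1), $f_\epsilon-\frac\epsilon2\int_0^t|b|^2$ is nonincreasing. So $f_\epsilon$ converges, outside a countable set of times, to a nonincreasing function. Since $SX=\epsilon HV$, the same inequality gives $\int_0^T|SX|^2\,dt=O(\epsilon)$ for each finite $T$.

At almost every $t<\tau$, the limiting cost is thus one of the finitely many stationary values in $[\delta,f(0)]$. It is therefore a step function, and its steps define the plateaus. On each one, $f_\epsilon$ converges locally uniformly to a constant $f_*$.

**The motion on a plateau is slow.** Work on a compact interval inside a plateau, and put $u=(f_\epsilon-f_*)/\epsilon$. For small $\epsilon$ we have $|f-f_*|\le L|SX|$ along the trajectory. Near the stationary points of value $f_*$ this follows from Eq. (A1). Away from them, $|SX|$ is bounded below by compactness. Thus $|u|\le L|V|$, and

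$$
\dot u\le\tfrac12|b|^2-\tfrac12|V|^2\le L-u^2/L .
$$

This bounds $u$ on every smaller interval, uniformly in $\epsilon$. Indeed, a large negative value would force blow-up shortly afterwards, and a large positive value would force it shortly before. Integrating the first inequality then gives

$$
\int|V|^2\,dt\le L \tag{B4}
$$

on compact subintervals of the plateau. Consequently $H$ converges there, uniformly and weakly in $W^{1,2}$, to a path $\bar H$. This path is Hölder continuous with exponent $1/2$.

**The kernel is constant.** By Fatou's lemma, $a(t)=\liminf_\epsilon|V(t)|$ is locally square integrable. Fix a time with $a(t)<\infty$. Along a subsequence realizing this lower limit, $X(t)$ converges to a stationary point $X_*$ of value $f_*$. Let $k$ be its rank and $K$ its range.

The span of the lowest $k$ modes of $H$ converges to $K$, and their eigenvalues tend to zero. The next eigenvector $e_{k+1}$ is asymptotically orthogonal to $\ker S_*$. Hence

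$$
1/L\le|Se_{k+1}|=\lambda_{k+1}|HVe_{k+1}|\le L\lambda_{k+1}|V| .
$$

So $\ker\bar H(t)=K$, and the smallest nonzero eigenvalue of $\bar H(t)$ is at least $1/(La(t))$.

Suppose an eigenvalue of $\bar H$ vanished at some points of the plateau but not at all of them. It would then be positive and at most $L|t-s|^{1/2}$ on an interval adjacent to one of its zeros $s$. There $a(t)^2\ge1/(L|t-s|)$, which is not integrable. The rank of $\bar H$ is therefore constant. Its kernel is then continuous in time and takes one of finitely many values almost everywhere, so it is a fixed subspace $K$.

Since $HX=\epsilon I$, every limit point of $X$, along times in a compact subinterval, is supported in $K$ and has cost $f_*$. By Appendix A it equals $X_*$. This gives the locally uniform convergence of $X$.

**The stiff modes.** Let $\Pi$ project onto the top $N-k$ modes of $H$. It converges uniformly on compact subintervals to the projector on $K^\perp$, and $\Pi G$ converges to $0\oplus h^{-1}$. Passing to the weak limit in

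$$
\Pi\dot H\Pi=(\Pi G)S(G\Pi)+\Pi b\Pi
$$

gives Eq. (5). ∎

## Appendix C: Escape from saddles

Here we prove Proposition 2. We compare two trajectories separated along an unstable direction, an idea taken from Ref. [18]. The extra difficulty is that our flow has three rates, of orders $\epsilon^{-3}$, $\epsilon^{-1}$ and $1$.

**Isolating part of the noise.** Let $\phi$ be a tent function of height one, supported on an interval of length $\ell\le1$. Define

$$
\xi=\frac{\int\dot\phi\,d\zeta+\int\phi\,\zeta\,dt}{\int(\dot\phi^2+\phi^2)\,dt},\qquad\zeta=\zeta^\circ+\phi\,\xi . \tag{C1}
$$

The matrix $\xi$ is a continuous linear functional of the path $\zeta$. It is an isotropic Gaussian with variance of order $\ell$ per coordinate. Because $(1-\partial_t^2)e^{-|t|}$ is twice the Dirac mass, $\xi$ is uncorrelated with $\zeta^\circ$, and hence independent of it.

**Adapted coordinates.** Let $X_*$ be a stationary point with $\delta\le f(X_*)\le f(0)$ that is not a trap. In blocks on $K\oplus K^\perp$, write

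$$
H=\Omega^T\begin{pmatrix}\epsilon Y^{-1}&0\\0&h\end{pmatrix}\Omega,\qquad
X=\Omega^{-1}\begin{pmatrix}Y&0\\0&\epsilon h^{-1}\end{pmatrix}\Omega^{-T},\qquad
\Omega=\begin{pmatrix}I&0\\-\Theta&I\end{pmatrix}.
$$

We work near $Y=X_*|_K$, $\Theta=0$ and an arbitrary $h_0\succ0$. The cost is smooth in $(Y,\Theta,h,\epsilon)$, including at $\epsilon=0$. There it reduces to $f$ on the fixed-rank manifold. Its Hessian in $(Y,\Theta)$ is nonsingular and has a negative direction. Its Hessian in $Y$ alone is positive definite, by Appendix A.

Apply the Morse lemma with parameters, first in $Y$ and then in $\Theta$. This gives coordinates $y=y(Y,\Theta,h,\epsilon)$ and $\theta_\pm=\theta_\pm(\Theta,h,\epsilon)$ in which

$$
f=f(X_*)+\tfrac12\big(|y|^2+|\theta_+|^2-|\theta_-|^2\big)+\epsilon f_1(h,\epsilon).
$$

Here $f_1$ is smooth and $\theta_-$ has at least one component. Put $w=(y,\theta_+,\theta_-,h)$ and $E=\operatorname{diag}(\epsilon,1,1,1)$. We have

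$$
dH=\Omega^T\begin{pmatrix}\epsilon\,d(Y^{-1})&-d\Theta^Th\\-h\,d\Theta&dh\end{pmatrix}\Omega .
$$

Since $\theta_\pm$ do not depend on $Y$, it follows that $dH=\mathcal J E\,dw$, where $\mathcal J(w,\epsilon)$ is smooth and invertible up to $\epsilon=0$. Equation (2) becomes

$$
E\dot w=-\epsilon^{-1}\mathcal M\,p(w)+r(w,\epsilon)+\mathcal J^{-1}b,\qquad p(w)=(y/\epsilon,\theta_+,-\theta_-,0). \tag{C2}
$$

The matrix $\mathcal M=(\mathcal J^T\mathcal J)^{-1}$ is uniformly positive definite, and $r$ is smooth.

Fix times $s_0<s_1<s_2$, a number $\beta$, and a small radius $\rho$ to be chosen below. Let $\mathcal E_\epsilon$ be the event that, throughout $[s_0,s_2]$, the trajectory lies in this chart with

$$
|(y,\theta_+,\theta_-)|<\rho,\qquad|h-h_0|<\rho,\qquad|b|\le\beta .
$$

We claim that $\mathbb P(\mathcal E_\epsilon)\to0$. In Eqs. (C3) and (C4), $L$ depends only on the chart, and $\epsilon$ is small in terms of all the fixed quantities.

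On $\mathcal E_\epsilon$, the first row of Eq. (C2) reads $\dot y=-\epsilon^{-3}\mathcal M_{yy}y+O(\rho\epsilon^{-2})$. Hence $|y|\le L\rho\epsilon$, and so $|p(w)|\le L\rho$, on $[s_1,s_2]$.

**An expanding cone.** Take two trajectories $w,\tilde w$ that both satisfy $\mathcal E_\epsilon$, with noises $b,\tilde b$. Set $\Delta=w-\tilde w$. Subtracting their equations gives

$$
E\dot\Delta=-\epsilon^{-1}\mathcal M(w)p(\Delta)+\mathcal J(w)^{-1}(b-\tilde b)+e,\qquad|e|\le L\rho\epsilon^{-1}|\Delta| . \tag{C3}
$$

For a small $\nu>0$, define

$$
Q=|\Delta\theta_-|^2-|\Delta\theta_+|^2-|\Delta y|^2-\nu|\Delta h|^2 .
$$

Then $\dot Q=-2\langle p(\Delta),E\dot\Delta\rangle-2\nu\langle\Delta h,\Delta\dot h\rangle$. When $Q\ge0$, we have $|\Delta|\le L\nu^{-1/2}|p(\Delta)|$ and $Q\le|p(\Delta)|^2$. If also $b=\tilde b$, Eq. (C3) gives

$$
\dot Q\ge\epsilon^{-1}\big(L^{-1}-L\sqrt\nu-L\rho/\sqrt\nu\big)\,|p(\Delta)|^2 . \tag{C4}
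$$

Choose $\nu$, and then $\rho$, so that the bracket is positive. Once $Q$ is positive and the noises agree, $Q$ grows exponentially at a rate of order $1/\epsilon$.

**Entering the cone.** Use Eq. (C1) on $[s_1,s_1+\epsilon^5]$, and condition on $\zeta^\circ$. This fixes the trajectory up to $s_1$. Let $e_-$ be a unit vector in the $\theta_-$ coordinates, and put $\Xi=\mathcal J(w(s_1))e_-$. Suppose two values of $\xi$ that differ by $d\,\Xi$, with $d\in\mathbb R$, both lead to $\mathcal E_\epsilon$.

On the support of the tent, $|\dot w|\le L\epsilon^{-2}$, so $\mathcal J(w)^{-1}\Xi=e_-+O(\epsilon^3)$. By Eq. (C3), $z=E\Delta$ satisfies

$$
\dot z=d\,\sigma\phi\,\big(e_-+O(\epsilon^3)\big)+O(\epsilon^{-3}|z|),\qquad z(s_1)=0 .
$$

Let $\iota=\int\sigma\phi\,dt$, which is of order $\epsilon^5$. At the end of the tent, Grönwall's inequality gives $z=d\,\iota\,(e_-+O(\epsilon^2))$. Thus $\Delta=d\,\iota\,(e_-+O(\epsilon))$ and $Q\ge d^2\iota^2/2$.

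From then on $Q$ grows exponentially, yet $Q(s_2)\le4\rho^2$. Hence $|d|\le e^{-a/\epsilon}$ for some $a>0$. On each line parallel to $\Xi$, the values of $\xi$ leading to $\mathcal E_\epsilon$ therefore have exponentially small diameter. The standard deviation of $\xi$ along such a line is of order $\epsilon^{5/2}$. This proves $\mathbb P(\mathcal E_\epsilon)\to0$.

Finally, cover the cone $h\succ0$ by countably many of the balls $|h-h_0|<\rho$. A plateau at $X_*$ implies that $\mathcal E_\epsilon$ holds for all small $\epsilon$ in the subsequence, for some ball, some rational times and some integer $\beta$. By Fatou's lemma, each of these countably many possibilities has probability zero. ∎

## Appendix D: Collapse of a stiff mode

Here we prove Proposition 3. We drop the subscripts in Eq. (5), and write $g=h^{-1}$ and $v=gSg$. The matrix $S$ is constant and invertible, and has a negative eigenvalue. In this appendix $\lambda_j$ denotes the eigenvalues of $h$, which obey Eqs. (B2) and (B3).

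**Every plateau ends.** By Eq. (3), $\int(1+t)^{1/3}|b|^2\,dt<\infty$ almost surely. Suppose $h(t)\succ0$ exists for all large $t$. Equation (B3) and Cauchy–Schwarz give $|h|\le Lt^{1/3}$. Define

$$
u=\operatorname{tr}(Sg),\qquad q=v-\frac h{3t},\qquad W=t^{1/3}u+\frac{|h|^2}{6t^{2/3}} .
$$

Using $\dot u=-\langle v,\dot h\rangle$ and $\langle v,h\rangle=u$, we find

$$
\dot W=-t^{1/3}\langle q,q+b\rangle\le\tfrac12t^{1/3}\big(|b|^2-|q|^2\big).
$$

Since $hqh=S-h^3/(3t)\preceq S$, the norm of $hqh$ is bounded below. Hence $|q|\ge t^{-2/3}/L$. It follows that $W\to-\infty$, and so $t^{1/3}u\to-\infty$.

Now integrate $\frac d{dt}|h|^2=2u+2\langle h,b\rangle$. The second term contributes $O(t^{2/3})$, by Cauchy–Schwarz. The contribution of the first, divided by $t^{2/3}$, tends to $-\infty$. This makes $|h|^2$ negative, a contradiction.

**Double collapse is exceptional.** Fix a continuous forcing $b$ and a starting time. We claim that the initial matrices for which $\lambda_2\to0$ at some finite time $T$ form a Lebesgue null set. The proof compares volumes, in the spirit of Ref. [19].

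Along such a trajectory, $h$ is bounded and $\lambda_1^3\le\lambda_2^3\le L(T-t)$. Differentiating $v$ gives

$$
\frac d{dt}\operatorname{tr}v=-2\operatorname{tr}\big(vg(v+b)\big)\le-\operatorname{tr}(vgv)+\operatorname{tr}(bgb).
$$

If $e_1$ is the lowest eigenvector of $h$, invertibility of $S$ gives

$$
\operatorname{tr}(vgv)\ge\frac{|ve_1|^2}{\lambda_1}=\frac{|gSe_1|^2}{\lambda_1^3}\ge\frac1{L\lambda_1^3}.
$$

On the other hand, $\operatorname{tr}(bgb)\le L/\lambda_1$. Near $T$ we therefore have $\frac d{dt}\operatorname{tr}v\le-1/(L(T-t))$, so $\operatorname{tr}v\to-\infty$.

The derivative of $v$ in a symmetric direction $Z$ is $-gZv-vZg$. Hence $\operatorname{div}v=-\operatorname{tr}g\operatorname{tr}v-\operatorname{tr}(gv)$. If $J(t)$ is the Jacobian determinant of the flow, then

$$
\frac d{dt}\log(J\det h)=-\operatorname{tr}g\operatorname{tr}v+\operatorname{tr}(gb)\ge\operatorname{tr}g\,\big(-\operatorname{tr}v-|b|\big).
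$$

This is positive near $T$. Since $\det h\to0$, we conclude that $J(t)\to\infty$.

Let $\mathcal B$ be the set of these initial matrices with norm at most $R$ and lifetime between $1/R$ and $R$. During the last $s$ units of its life, each such trajectory lies in

$$
\{h\succeq0:\ |h|\le L,\ \lambda_2\le Ls^{1/3}\}.
$$

This set has volume $O(s)$, since Lebesgue measure in eigenvalue coordinates contains the factor $|\lambda_2-\lambda_1|\,d\lambda_1d\lambda_2$. The flow is injective at each time, so a change of variables gives

$$
\int_{\mathcal B}\frac1s\int_{T-s}^TJ(t)\,dt\,dh\le L\qquad(s<1/R).
$$

As $s\to0$, the inner average diverges at every point of $\mathcal B$. By Fatou's lemma, $\mathcal B$ is null. Letting $R\to\infty$ proves the claim.

**The network avoids the null set.** Fix a stationary point and a rational interval $[s_1,s_2]$, and use Eq. (C1) on this interval. For each $\epsilon$, the matrix $H(s_1)$ is a function of $\zeta^\circ$. Independence passes to the limit, so $\xi$ is independent of $(\zeta^\circ,\bar H(s_1))$.

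Condition on this pair. It fixes the forcing after $s_2$, and hence the exceptional null set at time $s_2$. Solving Eq. (5) from time $s_1$ defines a smooth map $\xi\mapsto h(s_2)$ on an open set of $\xi$. Its derivative with respect to the compression of $\xi$ to $K^\perp$ is

$$
\int_{s_1}^{s_2}\Phi(s_2,t)\,\sigma(t)\phi(t)\,dt,
$$

where $\Phi$ is the linearized flow. Where $\sup_t\|\Phi(s_2,t)-I\|<1/2$ in operator norm, this derivative is invertible. There the map is a submersion, and the preimage of a null set is null. The Gaussian $\xi$ almost surely avoids it.

Every plateau contains a rational interval short enough for this bound on $\Phi$ to hold. A countable union over stationary points and intervals completes the proof. ∎

## Appendix E: Negative eigenvalues for random tasks

Here we prove Lemma 1. The entries of $c$ may have very different sizes, so we first represent $S_c$ in a form that is insensitive to their scales. In this appendix, $L$ is an absolute constant.

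Let $A$ and $F$ be the $n\times N$ matrices with rows $A_r^T$ and $F_r^T$. Condition on $A$, any $m$ rows of which are almost surely independent. Put $D=\operatorname{diag}(c)$, and let $s$ be the $m$th largest singular value of $DA$. Restricting to the $m$ rows with largest $|c_r|$ shows that $s\ge\gamma c^*$, for some $\gamma=\gamma(A)>0$.

It suffices to find $\kappa$ eigenvalues of $S_c$ that are at most $-s$. By continuity, we may assume that no $c_r$ vanishes. Define

$$
W_c=\{(DAx,sx):x\in\mathbb R^N\}\subset\mathbb R^n\oplus\mathbb R^N,\qquad\mathcal F(u,u')=2u^TFu' .
$$

The quadratic form $\mathcal F$ does not depend on $c$, and

$$
\mathcal F(DAx,sx)=2s\,x^TS_cx . \tag{E1}
$$

**One subspace.** Let $s_1\ge\dots\ge s_N$ be the singular values of $DA$, padded with zeros if necessary. Put

$$
a_i=\frac{s_i}{\sqrt{s_i^2+s^2}},\qquad a_i'=\frac s{\sqrt{s_i^2+s^2}} .
$$

The singular vectors give an orthonormal basis of $W_c$. In this basis, $\mathcal F$ has the matrix

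$$
T_{ij}=a_ia_j'\Gamma_{ij}+a_ja_i'\Gamma_{ji},
$$

with independent standard Gaussians $\Gamma_{ij}$. The entries with $i\le j$ are independent and have variance at most one. For $i\le m<j$ the variance is at least $1/4$. From now on, $T$ denotes the leading $2m\times2m$ block.

Expand $\mathbb E(\det T)^2$ as a sum over pairs of permutations. A pair contributes only if every entry occurs an even number of times. The two permutations must then have the same fixed points and the same undirected cycles of length at least three. They therefore have the same sign, and every contribution is nonnegative. Keeping only identical pairs that exchange the two halves of the index set, we get

$$
\mathbb E(\det T)^2\ge(m!)^2\,4^{-2m}.
$$

The Carbery–Wright inequality [20] states that a nonzero polynomial $P$ of degree at most $d$ in a Gaussian vector satisfies $\mathbb P(|P|\le u\,\mathbb E|P|)\le Ld\,u^{1/d}$. For a nonnegative quartic, it implies $\mathbb E\log P\ge\log\mathbb EP-L$.

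Reveal the rows of $T$ one at a time. At each step, the conditional expectation of $(\det T)^2$ is a nonnegative polynomial of degree at most four in the new entries. Applying the last inequality $2m$ times gives

$$
\mathbb E\log(\det T)^2\ge2m\log N-LN .
$$

The eigenvalues $x_i$ of $T/\sqrt N$ thus satisfy $\mathbb E\sum\log x_i^2\ge-LN$. They also satisfy $\mathbb E\sum x_i^2\le N$. For $0<\theta<1$ these bounds imply

$$
\mathbb E\,\#\{i:|x_i|\le\theta\}\le LN/\log(1/\theta).
$$

Let $\psi$ equal one below $-\theta$ and zero above $-\theta/2$, and be linear in between. Since $T$ and $-T$ have the same law,

$$
\mathbb E\sum_i\psi(x_i)\ge m-LN/\log(1/\theta).
$$

Choose $\theta=\theta(\alpha)$ so that, for large $N$, this exceeds $\kappa$ by a fixed multiple of $N$. By the Hoffman–Wielandt inequality, $\sum_i\psi(x_i)$ is a $(4/\theta)$-Lipschitz function of $F$. Gaussian concentration now gives a constant $a>0$, depending only on $\alpha$, such that with probability at least $1-e^{-aN^2}$,

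$$
\mathcal F(z)\le-\tfrac12\theta\sqrt N\,|z|^2\quad\text{on some }\kappa\text{-dimensional subspace of }W_c. \tag{E2}
$$

**All subspaces.** Put $M=n+N$. We have $M\le3n$, and we may assume $M\le N^2$. Every $W_c$ is the image of the fixed subspace $\{(Ax,x)\}$ under an invertible diagonal matrix $\operatorname{diag}(d_1,\dots,d_M)$.

Choose a set $I$ of $N$ coordinates on which a basis matrix of $W_c$ has its largest minor in absolute value. Normalize the basis so that these rows form the identity. By Cramer's rule, its other entries lie in $[-1,1]$. They have the form $d_i\omega_{ij}/d_j$, where $\omega_{ij}$ depends only on $A$ and $I$.

Classify the subspaces by $I$ and by the signs of the linear forms

$$
d_j,\qquad d_i\omega_{ij}-lN^{-4}d_j\quad(l\in\mathbb Z,\ |l|\le N^4).
$$

A family of $p$ linear forms in $M$ variables has at most $(2p+1)^M$ sign patterns. So there are at most $e^{Ln\log N}$ classes.

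Choose one $W_c$ from each nonempty class, independently of $F$. If $a_\alpha$ is small enough, Eq. (E2) holds for all these representatives with probability tending to one. Also $\|F\|_{\rm op}\le3N$ with probability tending to one.

Within a class, the normalized basis matrices differ by at most $N^{-4}$ in each entry, and hence by at most $N^{-5/2}$ in norm. Their singular values are all at least one. Corresponding Rayleigh quotients of $\mathcal F$ therefore differ by $O(N^{-3/2})$.

For large $N$, every $W_c$ thus contains a $\kappa$-dimensional subspace on which $\mathcal F(z)\le-2|z|^2$. By Eq. (E1), $x^TS_cx\le-s|x|^2$ on the corresponding subspace of $\mathbb R^N$. ∎

## Appendix F: Concentrated errors and regression

In both proofs we suppose that unwanted traps $UU^T$ exist along a sequence $\mu\to0$. Passing to a subsequence, their rank $k$ is fixed, with $U\in\mathbb R^{N\times k}$. The errors and outputs are bounded, because $f\le f(0)$. Stationarity gives $SU=0$, and hence

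$$
\mu\operatorname{tr}(U^T\Lambda U)=-\sum_rc_rR_r . \tag{F1}
$$

Constants in this appendix do not depend on $\mu$.

*Proof of Lemma 2.* For a set $I$ of tasks, let $K_I$ be the orthogonal complement of $\{A_r,F_r:r\in I\}$. Two facts hold almost surely. First, these $2|I|$ vectors are linearly independent whenever $|I|\le N/2$. Second, by Sard's theorem, for every $I$ and $k$ the vector $(B_r)_{r\notin I}$ is a regular value of

$$
U\mapsto\big(R_r(UU^T)\big)_{r\notin I}, \tag{F2}
$$

where $U$ ranges over $N\times k$ matrices with columns in $K_I$.

Suppose the lemma fails. Along a subsequence, $|c_r|\le L_0\mu$ outside a fixed set of at most $N/2$ tasks. Use $SU=0$ and linear independence on that set, and the bound on $c_r$ outside it. For every $r$ this gives

$$
|c_r|\,\big(|U^TA_r|+|U^TF_r|\big)\le L\mu|U| . \tag{F3}
$$

Hence $c_r^2|R_r|\le L\mu^2|U|^2$. Since $R_r$ is bounded, $|c_rR_r|\le L\mu|U|$. Equation (F1) then shows that $U$ is bounded.

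Pass to a limit. The limiting $U$ satisfies Eq. (6) with $S=S_c$, and has $C\ge\delta$. The support $I$ of its error vector thus satisfies $1\le|I|\le N/2$. By Eq. (F3), the columns of $U$ lie in $K_I$. For $r\notin I$ we have $R_r=B_r$, so the map (F2) is a submersion at $U$.

By linear independence, choose $z$ with $z^TS_cz<0$. Put $Z=ze_1^T+Z'$, where $Z'$ has columns in $K_I$. By the submersion property, we can choose $Z'$ so that $R_r(UZ^T+ZU^T)=0$ for all $r\notin I$. For $r\in I$ this holds automatically, since $U^TA_r=U^TF_r=0$.

As $S_cZ'=0$, the left side of Eq. (6) equals $z^TS_cz<0$. This is a contradiction. ∎

*Proof of Theorem 3(b).* Let $q=\operatorname{rank}T$. Let $\Sigma\succ0$ be the sum of $FF^T$ over the training forces, restricted to the input nodes. Writing $X_{oi}$ for the output–input block,

$$
C=\tfrac12\big|(X_{oi}-T)\Sigma^{1/2}\big|^2 .
$$

Its minimum over $X\succeq0$ is zero. For small $\delta$, the condition $C\le\delta$ keeps the $q$th singular value of $X_{oi}$, and hence that of $X$, bounded below. So there are at least $q$ soft modes. By Theorem 1, it remains to exclude traps of rank $k\ge q$ for small $\mu$.

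Put $P=U_o$, $Q=\Sigma^{1/2}U_i$ and $E=PQ^T-T\Sigma^{1/2}$. Stationarity gives $|EQ|+|E^TP|\le L\mu|U|$. Since $PQ^T$ is bounded,

$$
(E^TPQ^T)^2=(E^TP)(EQ)^T(PQ^T)
$$

has norm at most $L\mu^2|U|^2$. The eigenvalues of $E^TPQ^T$ are therefore $O(\mu|U|)$. Its trace is $\sum_rc_rR_r$, so Eq. (F1) again bounds $U$.

In the limit, $E\ne0$, $EQ=0$ and $E^TP=0$. Equation (6) becomes

$$
\langle E,P'Q'^T\rangle+\tfrac12\,|P'Q^T+PQ'^T|^2\ge0\quad\text{for all }P',Q'. \tag{F4}
$$

We finish with the standard saddle argument for two-layer linear networks [21]. The matrices $E$ and $PQ^T$ have orthogonal row spaces and orthogonal column spaces, so their ranks sum to $q$. Hence $\operatorname{rank}PQ^T<k$, and either $P$ or $Q$ annihilates some unit vector $w$. By symmetry, suppose $Pw=0$.

Choose vectors $x,y$ with $x^TEy<0$, and take $P'=s\,xw^T$ and $Q'=s^{-1}yw^T$. The left side of Eq. (F4) is $x^TEy+O(s^2)$, which is negative for small $s$. This is a contradiction. ∎
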